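# Online Low-Rank Shift: Optimal Dynamic Regret without Knowing What Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online learning when the data distribution drifts inside an *unknown* $r$-dimensional linear space. Label shift is one example. Shifts of hidden subpopulations and shifts of an unknown causal mechanism are others. For every hypothesis class with $\log|\mathcal H|\le d$, we obtain dynamic regret $\tilde O(\sqrt{rdT}+r^{1/3}T^{2/3}V_T^{1/3})$ without knowing the space, its dimension, or the variation $V_T$. For $r\le\min\{d,V_T\}$ this is the minimax rate of $r$-class label shift, so being told what shifts brings no statistical gain. It does bring an exponential computational gain. We determine the minimax regret, up to logarithmic factors, as a function of $T$, $V_T$, $d$, $r$ and the number of calls to a training oracle. Already at rank two, polynomially many calls give only the unstructured rate. Finally, when the shift is visible in the covariates, $\tilde O(rd/\varepsilon^2)$ labels suffice for average regret $\varepsilon$ on arbitrarily long, slowly drifting streams.

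## 1 Introduction

A learner facing arbitrary drift must keep discarding its data. If $\log|\mathcal H|=d$ and the risks have total variation $V_T$ over $T$ rounds, the optimal dynamic regret is of order
$$\sqrt{dT}+d^{1/3}T^{2/3}V_T^{1/3}$$
(cf. Barve and Long, 1997; Besbes et al., 2015). Model complexity multiplies the drift, so the bound is vacuous for large models in changing environments.

Structure can remove this product. Under *label shift*, the class proportions move and the class-conditionals stay fixed. Following Wu et al. (2021) and Bai et al. (2022), Baby et al. (2023) showed that weighted empirical risk minimization (ERM) then attains $\tilde O(\sqrt{dT}+T^{2/3}V_T^{1/3})$, up to factors depending on the number of classes and the smallest class probability. Model complexity is paid for once. They name the label shift assumption as a limitation and propose exploiting other causal structures.

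Methods of this kind must be told which variable shifts. In practice that variable may be a hospital, a dialect or a subclass that nobody recorded. We ask whether the same guarantee is possible when the structure is unknown, and at what cost. From label shift we keep only one property: the distributions span a space of low dimension. Our contributions are as follows.

- **Low-rank regressors.** We give a deterministic online algorithm that denoises a rank-$r$ matrix in the maximum norm as its columns arrive. Its error is optimal up to a logarithm and does not depend on the number of rows (Section 3).
- **Supervised adaptation.** For every class and every drift of rank $r$, we attain dynamic regret $\tilde O(\sqrt{rdT}+r^{1/3}T^{2/3}V_T^{1/3})$. This matches a lower bound for learners that know the drift to be $r$-class label shift (Section 4).
- **The cost of retraining.** With $M$ ERM calls and $\log M\le d$, the coefficient $r^{1/3}$ becomes $(rd/\log M)^{1/3}$, until the unstructured rate takes over. We prove matching upper and lower bounds. The lower bound needs no hardness assumption and covers improper learners (Section 4).
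- **Adaptation with few labels.** If unlabeled statistics reveal the shift, the number of labels needed depends only logarithmically on the length of the stream (Section 5).

For example, take $r=2$, $d=T^{2/3}$ and $V_T=\sqrt T$. Under binary label shift, $2T$ ERM calls give regret $\tilde O(T^{5/6})$. If two *hidden* subpopulations shift instead, the same regret is attainable. However, every learner with at most $\exp(T^{1/6})$ calls suffers regret $\Omega(T)$ on some such problem.

**Notes on technical novelties.** Regret depends on the largest error over exponentially many hypotheses, which spectral estimates of the drift space do not control. We instead select a few hypotheses as *probes*, whose losses play the role of label counts. The analysis charges the error of every hypothesis to one determinant, which contains the unknown drift space and is never computed. The lower bound plants classifiers whose advantage changes sign over time. A training call is linear in the data, so it misses them unless it guesses many signs correctly. Appendix B credits the tools we build on.

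## 2 Problem Setup

Let $\mathcal H$ be a class with $\log|\mathcal H|\le d$, where $d\ge1$ is an integer. Let $\ell(h,z)\in[0,1]$ be any loss on examples $z=(x,y)$; no convexity is assumed. Throughout, $T\ge2$, the letters $c,C$ denote absolute constants, and $\tilde O$ hides only polylogarithmic factors in $T$ and $1/\delta$. We write $\|v\|_A^2=v^\top Av$.

In round $t$ the learner draws $h_t$. The adversary chooses a distribution $Q_t$, knowing the past but not the current draw. Then $z_t\sim Q_t$ is revealed. With $L_t(h)=\mathbb E_{z\sim Q_t}\ell(h,z)$, the dynamic regret is
$$R_T=\sum_{t=1}^T\Big(L_t(h_t)-\min_{h\in\mathcal H}L_t(h)\Big).$$

**Definition (low-rank shift).** The drift has *rank at most* $r\ge1$ if $L_1,\dots,L_T\in\mathbb R^{\mathcal H}$ span a space of dimension at most $r$. Its *variation* is $V_T=\sum_{t\ge2}\|L_t-L_{t-1}\|_\infty$. For an interval $I$, let $\Delta_I=\max_{s,t\in I}\|L_s-L_t\|_\infty$.

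If $Q_t=\sum_{k\le r}q_t(k)P_k$ for fixed unknown $P_k$, then the rank is at most $r$ and $V_T\le\sum_t\|q_t-q_{t-1}\|_1$. This covers label shift, hidden subpopulations and recurring concepts. The rank is also at most $r$ under covariate shift with density ratios in an unknown $r$-dimensional space. The same holds when one unknown conditional probability table of a Bayesian network drifts and has $r$ entries.

**Oracle model.** The learner accesses $\mathcal H$ through *calls*. A call returns either the hypothesis with a requested index, or a minimizer of $\sum_iw_i\ell(h,z_i)$ for submitted examples and real weights. Ties are broken by a fixed order belonging to the instance. A returned hypothesis can be evaluated anywhere for free. For binary 0-1 loss, a negative weight amounts to a flipped label.

## 3 Online Low-Rank Regression

Consider a matrix with rows $Y_f=\theta_f+E_f\in\mathbb R^B$, where $f$ ranges over an arbitrary set. Its columns are revealed one at a time. After column $b$ we must estimate $\theta_f(b)$ for all $f$. A superscript $b$ denotes restriction to the first $b$ coordinates, and $e_b$ is the last basis vector of $\mathbb R^b$.

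### 3.1 Proposed algorithm and performance guarantees

> **Algorithm 1: `ProbeAndSmooth`**
>
> **Input:** noise level $\sigma>0$. Set $\lambda=4\sigma^2$ and start with an empty multiset $G$ of probes. Write $A_b(G)=\lambda I+\sum_{g\in G}Y_g^b(Y_g^b)^\top$.
>
> When column $b$ arrives:
> 1. Either find $f$ with $\|Y_f^b\|_{A_b(G)^{-1}}\ge1$, add it to $G$ and repeat this step, or certify that $\|Y_f^b\|_{A_b(G)^{-1}}\le2$ for all $f$.
> 2. Output the weights $w_b=e_b-\lambda A_b(G)^{-1}e_b$ and the estimates $\hat\theta_f(b)=\langle w_b,Y_f^b\rangle$.

The weights are the ridge regression of the newest column on all columns so far, fitted on the probes alone. The same weights then serve every row.

**Theorem 1.** *Suppose the vectors $\theta_f$ span a space of dimension at most $r$, and $\|\theta_f\|_2\le D$ and $\|E_f\|_2\le\sigma$ for all $f$. Let $\Lambda=\log(2r(1+D/\sigma))$. Then Algorithm 1 selects at most $Cr\Lambda$ probes, and*
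$$\sum_{b=1}^B\sup_f\big(\hat\theta_f(b)-\theta_f(b)\big)^2\le Cr\sigma^2\Lambda .$$

**Remark.** The noise may be adversarial, and neither $r$ nor $D$ is an input. Error $r\sigma^2$ is unavoidable when $B\ge r$: take $Y=0$ and $r$ rows $\theta_i=\pm\sigma e_i$.

## 4 Supervised Online Low-Rank Shift

### 4.1 Proposed algorithm and performance guarantees

We apply Algorithm 1 with hypotheses as rows and blocks of time as columns. An integer $m\in[1,d]$ sets the amount of computation.

> **Algorithm 2: `TrainByProbes`**
>
> **Input:** $m$ and $\delta$. Let $\bar d=2d+\log(8T/\delta)$.
>
> For each power of two $n\le T$ and each $m'\in\{1,m\}$, run this base learner.
> 1. Cut time into blocks of $n$ rounds, and the blocks into epochs of $m'$ blocks. Let $Y_h(b)$ be the average loss of $h$ on block $b$.
> 2. In each epoch, run a fresh copy of Algorithm 1 with $\sigma^2=\bar d/n$.
> 3. After block $b$, solve the weighted ERM problem $\min_h\langle w_b,Y_h^b\rangle$ and play the solution during the next block. Play any hypothesis in the very first block.
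>
> Combine the base learners with the strongly adaptive experts algorithm of Daniely et al. (2015).

Define $\psi(S)=\min\{S,\ r+rS/m\}$ and
$$\mathcal R(V)=\min\Big\{T,\ \ \sqrt{dT}+(dT^2V)^{1/3},\ \ \sqrt{rdT}+\big(\tfrac{rd}{m}T^2V\big)^{1/3}\Big\}.$$

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le\tilde O\big(\sqrt{dT\psi(S)}\big)+2\sum_{I}|I|\Delta_I$$
*simultaneously for all $S$ and all partitions of $[T]$ into $S$ intervals $I$. In particular, $R_T=\tilde O(\mathcal R(V_T))$. The algorithm uses no knowledge of $r$, $S$ or $V_T$. It can be run with $O(16^mT\log T)$ calls, or in time $|\mathcal H|\,\mathrm{poly}(T)$ if the class is listed explicitly.*

With $m=d$, the regret is
$$\tilde O\big(\sqrt{rdT}+r^{1/3}T^{2/3}V_T^{1/3}\big).$$
On a stream with $S$ stationary pieces it is $\tilde O(\sqrt{r(d+S)T})$, in place of the usual $\sqrt{dST}$.

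**Remark (extensions).** For an oblivious adversary and binary 0-1 loss, $d$ may be the VC dimension. Exact low rank is not essential either. If every $L_t$ is within $\eta$ in maximum norm of an $r$-dimensional space, a variant that does not know $\eta$ pays an additional $\tilde O(\sqrt r\,\eta T)$. Both claims are proved in Appendix D.1.

The next theorem shows that the entire trade-off is optimal. It allows learners that predict outside $\mathcal H$, make calls after seeing $x_t$, and compute without limit between calls. For such learners, $L_t(h_t)$ means the probability of a mistake.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $d\ge C_0\log T$, $r\ge2$ and $M\ge3$, and put $m=\min\{d,\log M\}$. For every randomized learner making at most $M$ calls, every $S\in[T]$ and every $V\in[0,T]$, there are binary classification problems with $\log|\mathcal H|\le d$ and oblivious drift of rank at most $r$ such that:*

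1. *the first has at most $S$ stationary pieces and $\mathbb ER_T\ge c\min\{T,\sqrt{dT\psi(S)}\}$;*
2. *the second has $V_T\le V$ and $\mathbb ER_T\ge c\,\mathcal R(V)$.*

For large $T$ and $M\ge T^3$, Algorithm 2 with $m=\min\{d,\lfloor(\log M)/6\rfloor\}$ stays within $M$ calls. In this range, **the minimax regret with $M$ calls is $\tilde\Theta(\mathcal R(V))$**.

We can now compare with a learner that is told the structure.

**Theorem 4.** *Consider label shift with $K$ classes and arbitrary class proportions $q_t$.*

1. *A learner that knows the shift is label shift attains $R_T=\tilde O(\sqrt{KdT}+(KT^2V_T)^{1/3})$ with probability at least $1-\delta$, using at most $2T$ calls.*
2. *If $2\le K\le\min\{d,V\}$ and $V\le T$, every learner has $\mathbb ER_T\ge c\min\{T,\sqrt{KdT}+(KT^2V)^{1/3}\}$ on some instance with $\sum_t\|q_t-q_{t-1}\|_1\le V$.*

Thus Algorithm 2 with $m=d$ is minimax optimal for label shift without being told about it. Knowing the structure reduces the number of calls from exponential to linear. Part 1 also sharpens the bound of Baby et al. (2023), whose proof carries a factor $\sqrt K/\mu^2$ with $\mu=\min_{t,k}q_t(k)\le1/K$.

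## 5 Online Low-Rank Shift with Few Labels

Now the adversary is oblivious, $x_t$ is always revealed, and $y_t$ is revealed only on request. The learner has a class $\mathcal G$ of functions $g(x)\in[0,1]$ with $\log|\mathcal G|\le d$, such as the outputs of a black-box model. Let $U_t(g)=\mathbb E_{Q_t}g(x)$.

**Assumption 1 (visible shift).** The vectors $U_1,\dots,U_T$ span a space of dimension at most $r$. For some $\kappa\ge1$ and all $u\in\mathbb R^T$, we have $\|\sum_tu_tL_t\|_\infty\le\kappa\|\sum_tu_tU_t\|_\infty$.

This generalizes invertibility of the confusion matrix (Lipton et al., 2018). Under label shift, the $K$ outputs of a classifier satisfy it with $\kappa=K/\sigma_{\min}$, where $\sigma_{\min}$ is the least singular value of that matrix. Here the matrix need not be known.

### 5.1 Proposed algorithm and performance guarantees

> **Algorithm 3: `TrainByUnlabeledProbes`**
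>
> **Input:** label budget $N$. For each power of two $n\le T$, run this base learner, with $B=\lfloor T/n\rfloor$, $p=\min\{1,N/B\}$, $j=\lceil N/B\rceil$ and $\sigma^2=(pB+d+6\log T)/n$.
> 1. *Keep* each block of $n$ rounds independently with probability $p$. In a kept block, request the labels at $j$ independent uniform positions. Let $\tilde Y_h(b)$ be the average loss of $h$ at these positions, and set $\tilde Y_h(b)=0$ if the block is not kept.
> 2. Maintain Algorithm 1 on the block averages of $\mathcal G$ over the kept blocks. After each block $b$, perform one more step on its column to obtain $w_b$. Undo that step if $b$ is not kept.
> 3. During the next block, play a minimizer of $\langle w_b,\tilde Y_h\rangle$.
>
> Combine the base learners with the label-efficient forecaster of Cesa-Bianchi et al. (2005), which separately requests each label with probability $N/T$.

**Theorem 5.** *Let Assumption 1 hold and let $d\le N\le T$. Algorithm 3 requests $O(N\log T)$ labels in expectation, makes $O(T)$ calls, and runs in time $|\mathcal G|\,\mathrm{poly}(T)$. Without knowing $r$, $\kappa$ or $V_T$, it attains*
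$$\mathbb ER_T=\tilde O\Big(T\sqrt{rd/N}+\kappa\sqrt{rdT}+\big(\kappa^2rT^2(1+V_T)\big)^{1/3}\Big).$$

**Remark.** The label budget and the drift occur in different terms. Whenever the last two terms are at most $\varepsilon T$, a total of $\tilde O(rd/\varepsilon^2)$ labels gives average regret $\tilde O(\varepsilon)$, however often the distribution changes. The comparator is the best hypothesis for each round, rather than a reweighting of one initial classifier. The times of the requests can be drawn in advance.

## 6 Conclusion

The statistical benefit of online label shift comes from its low rank, and it is available for every low-rank drift, known or unknown. Observing the shifting variable gives a computational benefit, which Theorems 2–4 quantify up to logarithms. Natural next questions are fast rates for curved losses, and which concrete classes allow Step 1 of Algorithm 1 to be solved efficiently.

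# Appendix

## A Limitations

The results are theoretical and assume exact ERM. Theorem 3 concerns black-box access to a worst-case class, so particular classes may be easier. The agreement with the label shift rate is proved for $K\le\min\{d,V\}$. We do not claim that Theorem 5 is optimal in every parameter.

## B Related work

**Drift.** General bounds for learning under drift trade the complexity of the class against the length of a recent window or weighting (Barve and Long, 1997; Mazzetto and Upfal, 2023; Brock and Nagler, 2026). Reducing adaptation to online regression followed by weighted ERM is the approach of Baby et al. (2023). Alabdulmohsin et al. (2023) study identification under offline latent subgroup shift. Khosravi and Huo (2026) study low-rank drift in linear bandits.

**Experts.** Long-term memory algorithms attain $\tilde O(\sqrt{(Pd+S)T})$ against comparators that switch $S$ times among $P$ hypotheses (Bousquet and Warmuth, 2002; Zheng et al., 2019). A drift of rank $r$ can require exponentially many in $r$, and Theorem 2 avoids this count. Work on low-rank experts bounds static regret by the exact or approximate rank of the *realized* losses (Hazan et al., 2016; Koren and Livni, 2017; Foster et al., 2017). Here only the expected losses have low rank.

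**Tools.** Determinant potentials are classical in online regression (Azoury and Warmuth, 2001). Selecting rows by online leverage comes from Cohen et al. (2016) and, for the maximum norm, Woodruff and Yasuda (2022). Our setting adds noise and arriving columns. Fitting dataset weights on auxiliary statistics appears in Abadie et al. (2010) and Jeong and Rothenhäusler (2024).

**Oracle lower bounds.** Hazan and Koren (2016) and Attias et al. (2026) prove such bounds for adversarial online learning. Our planted signal has random signs, as in sparse principal component analysis (Berthet and Rigollet, 2013). Lemma 9 uses the head-and-tail decomposition of Montgomery-Smith (1990). Its application is related to the random polytopes of Giannopoulos and Hartzoulaki (2002).

## C Omitted proofs from Section 3

For a $b\times b$ matrix $X\succeq\lambda I$, let $\tau(X)=1-\lambda(X^{-1})_{bb}\in[0,1)$. This function is increasing in the positive semidefinite order.

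**Lemma 6.** *Let $\Gamma\succeq0$ have rank at most $r$ and norm at most $D^2$. Suppose $\theta_f\theta_f^\top\preceq\Gamma$ and $\|E_f\|_2\le\sigma$ for all $f$. Let $A_b$ be the matrix used in Step 2 of Algorithm 1, let $\Gamma^b$ be the leading $b\times b$ block of $\Gamma$, and put $\tau_b=\tau(A_b+\Gamma^b)$. Then:*

1. $\|w_b\|_2^2\le\tau_b$;
2. $|\langle w_b-e_b,\theta_f^b\rangle|\le6\sigma\sqrt{\tau_b}$ *for all $f$;*
3. $|G|\le Cr\Lambda$ *and* $\sum_b\tau_b\le Cr\Lambda$.

*Proof.* (1) Since $0\preceq I-\lambda A_b^{-1}\preceq I$, we have
$$\|w_b\|_2^2=e_b^\top(I-\lambda A_b^{-1})^2e_b\le\tau(A_b)\le\tau_b.$$

(2) Write $A=A_b$ and $\theta=\theta_f^b$. The certificate in Step 1 gives $\|\theta\|_{A^{-1}}\le2+\sigma/\sqrt\lambda=5/2$. By the Sherman–Morrison formula,
$$\langle w_b-e_b,\theta\rangle^2=\lambda^2(e_b^\top A^{-1}\theta)^2=\lambda\big(1+\|\theta\|_{A^{-1}}^2\big)\big(\tau(A+\theta\theta^\top)-\tau(A)\big).$$
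Because $\theta\theta^\top\preceq\Gamma^b$, the right side is at most $29\sigma^2\tau_b$.

(3) Define $\Phi_\Gamma(G,b)=\log\det\big((A_b(G)+\Gamma^b)/\lambda\big)$, with value $0$ at $b=0$. Adding a probe cannot decrease it. By Cramer's rule, with $X=A_b(G)+\Gamma^b$,
$$\Phi_\Gamma(G,b)-\Phi_\Gamma(G,b-1)=-\log(1-\tau(X))\ge\tau(X)\ge0. \tag{1}$$
Let $G_b$ be the probe set after column $b$. Then
$$\tau_b\le\Phi_\Gamma(G_b,b)-\Phi_\Gamma(G_b,b-1)\le\Phi_\Gamma(G_b,b)-\Phi_\Gamma(G_{b-1},b-1).$$
Hence $\sum_b\tau_b\le\Phi_\Gamma(G_B,B)$.

The potential $\Phi_0$, defined with $\Gamma=0$, is also nondecreasing in $b$. Each added probe raises it by at least $\log2$, by the matrix determinant lemma. So at any moment with $k$ probes, $k\log2\le\Phi_0\le\Phi_\Gamma$.

For an upper bound, use $Y_gY_g^\top\preceq2\Gamma+2E_gE_g^\top$. Also use $\log\det(X+Z)\le\log\det X+\operatorname{tr}Z$, which holds for $X\succeq I$ and $Z\succeq0$. These give
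$$\Phi_\Gamma\le r\log\Big(1+\frac{(2k+1)D^2}{\lambda}\Big)+\frac{2k\sigma^2}{\lambda}\le r\log(1+k)+2r\log(1+D/\sigma)+\frac k2 .$$
Since $r\log(1+k)\le r\log(12r)+(1+k)/12$, we obtain
$$k\log2\le\Phi_\Gamma\le Cr\Lambda+7k/12.$$
As $7/12<\log2$, both $k$ and $\Phi_\Gamma$ are $O(r\Lambda)$. In particular, Step 1 terminates. ∎

**Proof of Theorem 1.** Let $\Gamma$ be $D^2$ times the orthogonal projector onto the span of the $\theta_f$. The estimation error is $\langle w_b,E_f^b\rangle+\langle w_b-e_b,\theta_f^b\rangle$. By Lemma 6, its absolute value is at most $7\sigma\sqrt{\tau_b}$. Square and sum over $b$. ∎

## D Omitted proofs from Section 4

For $a\ge1$ and $0\le V\le T$, the minimum over $S\in[T]$ of $\sqrt{aTS}+TV/S$ is within a constant factor of $\sqrt{aT}+(aT^2V)^{1/3}$. For the upper bound, take $S=\max\{1,\lceil(TV^2/a)^{1/3}\rceil\}$. The lower bound is the AM–GM inequality. Applying this with $a=d$ and $a=rd/m$ gives
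$$\mathcal R(V)\asymp\min\Big\{T,\ \min_{S\in[T]}\big[\sqrt{dT\psi(S)}+TV/S\big]\Big\}. \tag{2}$$

### D.1 The upper bound

Let $\bar L_b$ be the average of $L_t$ over block $b$, and let $E_h(b)=Y_h(b)-\bar L_b(h)$.

**Lemma 7.** *For a fixed $h$ and a fixed set of $k$ blocks of length $n$,*
$$\mathbb P\Big(n\sum_bE_h(b)^2>k/2+u\Big)\le e^{-u}.$$

*Proof.* Given the history before block $b$, Hoeffding's lemma yields $\mathbb Ee^{sE_h(b)}\le e^{s^2/(8n)}$. Take $s=\sqrt{2n}\,\xi$ with $\xi$ standard normal, and integrate over $\xi$. This gives the conditional bound $\mathbb Ee^{nE_h(b)^2}\le\sqrt2$. Multiply over the blocks and apply Markov's inequality. ∎

**Proof of Theorem 2.**

*Estimation.* There are at most $4T$ epochs over all base learners, each with at most $d$ blocks. By Lemma 7 and a union bound, with probability at least $1-\delta/2$ every noise row in every epoch has norm at most $\sigma$.

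Within an epoch, the rows $(\bar L_b(h))_b$ span a space of dimension at most $\rho=\min\{r,m',T\}$, and their norms are at most $\sqrt{m'}\le\sigma\sqrt n$. So Theorem 1 applies with $\Lambda=O(\log T)$. Let $\epsilon_b=\max_h|\langle w_b,Y_h^b\rangle-\bar L_b(h)|$. Summing over the epochs of base learner $(n,m')$ gives
$$n\sum_b\epsilon_b^2\le C\rho\,\bar d\,\Big(1+\frac T{nm'}\Big)\log T. \tag{3}$$

*A comparator sequence of base learners.* Fix $m'$ and a partition into $S$ intervals. Consider an interval $I=\{a+1,\dots,a'\}$. Assign each $t\in I$ with $t-a\ge2$ to the power of two $n$ satisfying $2n\le t-a<4n$. The $S$ unassigned rounds cost at most $S$.

If $t$ is assigned to $n$, the length-$n$ block $b$ preceding the block of $t$ lies inside $I$. So base learner $(n,m')$ has excess risk at most $2\epsilon_b+2\Delta_I$ in round $t$.

At most $\min\{T,2nS\}$ rounds are assigned to $n$, and each $\epsilon_b$ is used at most $n$ times. By Cauchy–Schwarz and (3), the terms $\epsilon_b$ over these rounds sum to at most
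$$\Big(\min\{T,2nS\}\cdot n\sum_b\epsilon_b^2\Big)^{1/2}=\tilde O\Big(\sqrt{\rho\,dT(1+S/m')}\Big).$$
Sum over the $O(\log T)$ values of $n$ and take the better of $m'=1$ and $m'=m$. The comparator sequence then has regret at most $\tilde O(\sqrt{dT\psi(S)})+2\sum_I|I|\Delta_I$.

*Aggregation.* With $N_0$ experts and losses in $[0,1]$, the algorithm of Daniely et al. (2015, Theorem 1, applied to multiplicative weights) has the following guarantee. On every interval $J\subseteq[T]$, its mixture loss exceeds the loss of any expert by $O((\sqrt{\log N_0}+\log T)\sqrt{|J|})$.

Here $N_0=O(\log T)$. Azuma's inequality, with a union bound over intervals and experts, converts this into a bound $\tilde O(\sqrt{|J|})$ on the corresponding difference of risks. The failure probability is at most $\delta/2$. The comparator is constant on each of $O(S\log T)$ disjoint intervals, so aggregation costs $\tilde O(\sqrt{ST})$. This is absorbed because $d\psi(S)\ge S$.

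For a partition with lengths at most $\lceil T/S\rceil$, we have $\sum_I|I|\Delta_I\le2TV_T/S$. Now (2) gives $R_T=\tilde O(\mathcal R(V_T))$.

*Computation.* Let $\mathcal N_b=\{a\in(2\sqrt b)^{-1}\mathbb Z^b:\|a\|_2\le1\}$. The underlying integer vectors have $\ell_1$ norm at most $2b$, so $|\mathcal N_b|\le2^b\binom{3b}b\le16^b$. Rounding a unit vector toward zero moves it by at most $1/2$. Therefore
$$\|v\|_2/2\le\max_{a\in\mathcal N_b}\langle a,v\rangle\le\|v\|_2.$$

For each $a\in\mathcal N_b$, one call maximizes $\langle A_b(G)^{-1/2}a,Y_h^b\rangle$ over $h$. A value of at least $1$ supplies a probe. If no value reaches $1$, we have the certificate required in Step 1.

An epoch with $k$ blocks always has $O(k\log T)$ probes, by Theorem 1 with $\theta=Y$, $E=0$ and rank $k$. The total number of calls is thus $O(16^mT\log T)$. For an explicit class, perform Step 1 by scanning $\mathcal H$. ∎

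**Proof of the extensions.** For a VC class and independent examples, an epoch of $k$ blocks satisfies
$$\sup_h\|E_h\|_2\le2\max_{a\in\mathcal N_k}\sup_h\langle a,E_h\rangle.$$
For fixed $a$, symmetrization and Sauer's lemma bound the mean of the inner supremum by $C\sqrt{d\log T/n}$. By bounded differences, it exceeds its mean by $\sqrt{u/(2n)}$ with probability at most $e^{-u}$. So the proof above goes through with $\bar d=C(d\log T+\log(T/\delta))$.

For approximate rank with $\eta\le1$, run each base learner with every $\sigma=2^i\sqrt{\bar d/n}$ for $0\le i\le1+\log_2T$. Treat the approximation error as noise. Let $k=\min\{m',T/n\}$. One value of $\sigma$ lies between $\sqrt{\bar d/n}+\eta\sqrt k$ and twice that quantity. There are at most $2T/(nk)$ epochs, so the right side of (3) grows by $O(r\eta^2T\log T)$. The regret grows by $\tilde O(\sqrt r\,\eta T)$. ∎

### D.2 The lower bound

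In both constructions below, $[T]$ is cut into $S$ pieces of length at most $n=\lceil T/S\rceil$, and $b(t)$ is the piece containing $t$. Labels are $\pm1$ and the loss is 0-1. All risks lie within $\gamma/2$ of $1/2$, so $V_T\le\gamma(S-1)$. We bound the regret averaged over a random instance; some fixed instance then satisfies the same bound.

The first construction is a standard testing argument.

**Lemma 8.** *Let $\gamma\le1/4$ and $\gamma^2n\le j/8$. Every learner has $\mathbb ER_T\ge\gamma T/4$ on some instance with $|\mathcal H|=2^j$ and rank at most $\min\{S,j+1\}$.*

*Proof.* Let $x$ be uniform on $[j]$ and let $\mathcal H=\{\pm1\}^j$. Set $\mathbb E[y_t\mid x_t]=\gamma\theta_{b(t),x_t}$, where the $\theta_{b,x}$ are independent uniform signs. The risk vector is affine in $\theta_{b(t)}\in\mathbb R^j$ and takes at most $S$ values, which gives the rank bound.

Flipping one sign changes the law of the examples by KL divergence at most
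$$\frac nj\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2n}j\le\frac12.$$
Pinsker's inequality then gives $\mathbb E[\hat y_t\theta_{b(t),x_t}]\le1/2$ for any prediction $\hat y_t$. The expected regret in round $t$ is $\frac\gamma2(1-\mathbb E[\hat y_t\theta_{b(t),x_t}])\ge\gamma/4$. ∎

The second construction uses the limit on calls. Say that a random vector $u$ is *$v$-subgaussian* if $\mathbb Ee^{\langle a,u\rangle}\le e^{v\|a\|_2^2/2}$ for all $a$.

**Lemma 9.** *For every integer $s\ge1$ and every $w\in\mathbb R^W$, there is a threshold $\beta(w)$ such that:*

1. *a uniform $u\in\{\pm1\}^W$ has $\mathbb P(\langle w,u\rangle\ge\beta(w))\ge e^{-21s}$;*
2. *every $v$-subgaussian $u\in\{\pm1\}^W$ has $\mathbb P(\langle w,u\rangle>\beta(w))\le e^{-s/(8v)}$.*

*Proof.* By flipping coordinates, assume $w\ge0$. If $w$ has at most $s$ nonzero entries, take $\beta=\|w\|_1$. Otherwise, rescale $w$ so that $a_i=\min\{w_i,1\}$ satisfies $\|a\|_2^2=s$. Put $J=\{i:w_i\ge1\}$ and
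$$\beta=\sum_{i\in J}w_i+\frac12\sum_{i\notin J}w_i^2 .$$

For (2), note that $w_i(u_i-1)\le u_i-1$ for $i\in J$. So $\langle w,u\rangle>\beta$ implies
$$\langle a,u\rangle>|J|+\tfrac12\sum_{i\notin J}w_i^2\ge s/2.$$
Chernoff's bound gives the claim.

For (1), let $\nu$ be the product law with $u_i=1$ on $J$ and $\mathbb Eu_i=w_i/2$ off $J$. Its KL divergence from the uniform law is at most $|J|\log2+\sum_{i\notin J}w_i^2/4\le s$.

Under $\nu$, the variable $Z=\langle w,u\rangle-\beta$ is a sum of independent centered terms, each with kurtosis at most $7/3$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. If $Z\not\equiv0$, Hölder's inequality and Cauchy–Schwarz give
$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sqrt{\mathbb EZ^2\cdot\nu(Z>0)}.$$
In all cases, therefore, $\nu(Z\ge0)\ge1/12$.

Let $p$ be the uniform probability of $\{Z\ge0\}$. Data processing gives $\frac1{12}\log(1/p)-\log2\le s$, and so $p\ge e^{-21s}$. ∎

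**Lemma 10.** *Let $d\ge C_0\log T$, let $k\ge1$, and put $\mu=k+\log M+4$. Suppose that $\mu\le d/800$, $\gamma\le1$ and $\gamma^2n\le kd/(800\mu)$. Then every learner making at most $M$ calls has $\mathbb ER_T\ge\gamma T/4$ on some instance with $\log|\mathcal H|\le d$ and rank at most $k+1$.*

*Proof.* **The instance.** The domain is $[W]$ with $W=100T^2$. Independently and uniformly, draw a type $\chi(x)\in[k]$ and a sign $g(x)$ for each point, and a vector $\theta_b\in\{\pm1\}^k$ for each piece. In round $t$, let $x_t$ be uniform and let $y_t=g(x_t)\xi_t$, where $\xi_t$ is a fresh sign with mean $\gamma\theta_{b(t),\chi(x_t)}$. The risk vector is affine in $\theta_{b(t)}$, so the rank is at most $k+1$.

The class has $N=\lfloor e^d\rfloor$ slots. Fill them with independent uniform classifiers, called *decoys*. Then overwrite a uniformly random set of $2^k$ slots with the *planted* classifiers
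$$h_\phi(x)=\phi_{\chi(x)}\,g(x),\qquad\phi\in\{\pm1\}^k.$$
The oracle breaks ties in favor of decoys, and then by index. In piece $b$, the classifier $h_{\theta_b}$ has the optimal risk $(1-\gamma)/2$.

**The planted classifiers stay subgaussian.** The points $x_1,\dots,x_T$ are distinct except with probability $0.005$. Condition on distinct values of them. The signs $g(x_t)$ then make $y_{1:T}$ uniform and independent of $(\theta,\chi,\xi)$ and of the remaining values of $g$.

Fix $\phi$, and note that $h_\phi(x_t)=y_t\xi_t\phi_{\chi(x_t)}$. Given the examples and $\theta$, the coordinates of $h_\phi$ are therefore independent. Their means are $\gamma y_t\langle\theta_{b(t)},\phi\rangle/k$ at $x_t$, and zero at unsampled points.

For $a\in\mathbb R^W$, put $\alpha_b=\sum_{t:b(t)=b}a_{x_t}y_t$. Then $\sum_b\alpha_b^2\le n\|a\|_2^2$. Applying Hoeffding's lemma twice gives
$$\mathbb E\big[e^{\langle a,h_\phi\rangle}\mid x_{1:T},y_{1:T}\big]\le e^{\|a\|_2^2/2}\,\mathbb E_\theta\exp\Big(\frac\gamma k\sum_b\alpha_b\langle\theta_b,\phi\rangle\Big)\le e^{v\|a\|_2^2/2},$$
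where $v=1+\gamma^2n/k$. Set $s=\lfloor d/42\rfloor\ge d/50$. The hypotheses of the lemma give $v\le s/(8\mu)$.

**The oracle does not reveal them.** Consider a *simulated* run with the same examples and the same learner randomness, in which no slot is overwritten. It coincides with the real run unless one of the following occurs in the simulated run:

- (a) a call returns a slot that is overwritten in the real class;
- (b) on some ERM call, a planted classifier is strictly better than all $N$ decoys.

The overwritten slots are independent of the simulated run. So (a) has probability at most $M2^k/N\le e^{-4}$.

For (b), each ERM call maximizes $\langle w,h\rangle$ for some $w\in\mathbb R^W$. By Lemma 9, each set $\{u:\langle w,u\rangle\ge\beta(w)\}$ has uniform measure at least $e^{-d/2}$. By Sauer's lemma for halfspaces, there are at most $2^{(W+1)^2}$ such subsets of the cube. All of them contain a decoy, except with probability
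$$2^{(W+1)^2}\exp(-Ne^{-d/2})\le0.005,$$
provided $C_0$ is large enough.

On that event, (b) requires $\langle w,h_\phi\rangle>\beta(w)$ for some simulated call $w$ and some $\phi$. Given the examples, the decoys and the learner's randomness, all simulated calls are fixed. The decoys and the learner's randomness are independent of the examples and planted classifiers, so each $h_\phi$ remains $v$-subgaussian. Lemma 9 bounds the probability by $M2^ke^{-\mu}=e^{-4}$.

Altogether, the two runs differ with probability at most $2e^{-4}+0.01<0.05$.

**Regret.** The expected regret in round $t$ is $\frac\gamma2\big(1-\mathbb E[\hat y_th_{\theta_{b(t)}}(x_t)]\big)$. In the simulated run, if $x_t$ is a new point, then $g(x_t)$ is independent of $(\hat y_t,\theta,\chi)$. The correlation in that run is therefore at most $T/W\le0.01$. In the real run it is at most $0.01+2\cdot0.05<1/2$. Sum over $t$. ∎

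**Proof of Theorem 3.** Let $c_1=10^{-3}$ and $\gamma=\gamma_S=c_1\min\{1,\sqrt{d\psi(S)/T}\}$. We exhibit an instance with at most $S$ pieces, variation at most $\gamma(S-1)$ and regret at least $\gamma T/4$.

Put $k=\min\{r-1,\lceil m\rceil\}\le d$. Then
$$\psi(S)\le\min\{S,r\}+S\min\{1,r/m\}\le\min\{S,r\}+2Sk/m.$$
So one of three cases holds.

- *$\psi(S)\le2\min\{S,r\}$.* Use Lemma 8 with $j=d$ and $\min\{S,r\}$ pieces. Here $\gamma^2n\le4c_1^2d\le d/8$.
- *$\psi(S)\le4Sk/m$ and $m>d/5600$.* Use Lemma 8 with $j=k$ and $S$ pieces. Here $\gamma^2n\le8c_1^2kd/m\le k/8$.
- *$\psi(S)\le4Sk/m$ and $m\le d/5600$.* Then $m=\log M$ and $\mu\le7m\le d/800$. Also $\gamma^2n\le8c_1^2kd/m\le kd/(800\mu)$. Use Lemma 10.

This proves part 1.

For part 2, take the largest $S\in[T]$ with $\gamma_S(S-1)\le V$. If $\gamma_S=c_1$, the regret is $\Omega(T)$. Otherwise $S<T$, because $d\psi(T)\ge T$. Maximality of $S$ gives $V<S\gamma_{S+1}\le\sqrt2\,S\gamma_S$. Hence
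$$\sqrt{dT\psi(S)}+TV/S\le(c_1^{-1}+\sqrt2)\,T\gamma_S,$$
and (2) completes the proof. ∎

### D.3 Label shift

**Proof of Theorem 4.** (1) For each dyadic $n$, use a single epoch of $B=\lfloor T/n\rfloor$ blocks, and replace the probes by label counts. Let the rows of $F\in\mathbb R^{B\times K}$ be the label frequencies $\hat q_b$ of the blocks. Let $v_h\in[0,1]^K$ list the class-conditional risks of $h$, and put $\theta_h=Fv_h$.

The proof of Lemma 7 applies to $Y_h-\theta_h$, using Hoeffding's lemma conditionally on each $y_t$. So with probability at least $1-\delta/4$,
$$\|Y_h-\theta_h\|_2^2\le\lambda:=(B+\bar d)/n\qquad\text{for all }h\text{ and }n.$$

Let $A_b$ be the leading $b\times b$ block of $\lambda I+KFF^\top$, and let $w_b=e_b-\lambda A_b^{-1}e_b$. As in Lemma 6, $\|w_b\|_2^2\le\tau(A_b)$. Since $\theta_h\theta_h^\top\preceq KFF^\top$,
$$\langle w_b-e_b,\theta_h^b\rangle^2\le\lambda^2e_b^\top A_b^{-1}(A_b-\lambda I)A_b^{-1}e_b\le\lambda\,\tau(A_b).$$
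Thus $|\langle w_b,Y_h^b\rangle-\theta_h(b)|\le2\sqrt{\lambda\tau(A_b)}$. As in (1),
$$\sum_b\tau(A_b)\le\log\det(I+KFF^\top/\lambda)\le K\log(1+n).$$

Let $\bar q_b$ be the block average of $q_t$. Azuma's inequality and a union bound over blocks and $2^K$ sign patterns give, with probability at least $1-\delta/4$,
$$|\theta_h(b)-\bar L_b(h)|\le\|\hat q_b-\bar q_b\|_1=\tilde O(\sqrt{K/n}).$$

Therefore $n\sum_b\epsilon_b^2=\tilde O(K(d+T/n))$. This is (3) with $\rho=K$ and $m'=d$, and the rest of the proof of Theorem 2 is unchanged. There is one initial call and one call per block, so at most $2T$ in total.

(2) Let $k=\lfloor K/2\rfloor$. We relabel two instances from Lemma 8. In each, the added coordinate of the label is known before the prediction is made, so the lower bound is preserved.

First take $j=\lceil d/2\rceil$ and $k$ pieces, with label $(b(t),y)$ and classifiers $x\mapsto(b,h(x))$. Each class occurs in only one piece, so this is label shift. We have $|\mathcal H|=k2^j\le e^d$, and the proportions have variation at most $2k\le V$. The choice $\gamma=\min\{1/4,\sqrt{jk/(16T)}\}$ gives regret $\Omega(\min\{T,\sqrt{KdT}\})$.

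Next take $j=k$, with label $(x,y)$ and classifiers $x\mapsto(x,h(x))$. The class-conditionals are point masses, and the proportions have variation at most $2\gamma(S-1)$. Choose $\gamma=\min\{1/4,(kV/(32T))^{1/3}\}$ and $S=\min\{T,\lceil V/(2\gamma)\rceil\}$. Then the variation is at most $V$ and $\gamma^2n\le k/8$. The regret is $\Omega(\min\{T,(KT^2V)^{1/3}\})$. ∎

## E Omitted proofs from Section 5

**Proof of Theorem 5.** Fix $n$, and note that $N\le pBj\le2N$. This gives the bound on labels. Step 1 of Algorithm 1 is performed by scanning $\mathcal G$, and each block uses one call.

*A good event.* Let $\mathcal D_b$ consist of block $b$ and the kept blocks before it. By Chernoff's bound, at most $2pB+2\log T$ blocks are kept, except with probability $T^{-2}$. Condition on the keep decisions and apply Lemma 7 with $u=d+\log2+3\log T$. We obtain an event $\mathcal E$ of probability at least $1-2T^{-2}$ on which, for every $b$, all noise rows of $\mathcal G$ and of $\mathcal H$ have norm at most $\sigma$ on $\mathcal D_b$. For $\mathcal H$, these rows refer to the full block averages $Y_h$, which the learner does not observe.

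*The potential.* Consider the rows in $\mathbb R^B$ formed by the block averages of $U_t(g)$. Let $\Gamma$ be $B$ times the orthogonal projector onto their span. This matrix is deterministic, and its principal submatrices satisfy the hypotheses of Lemma 6 with $\Lambda=O(\log T)$, taking $r\le T$ without loss of generality.

The steps on $\mathcal D_b$ form a run of Algorithm 1. Let $\tau_b$ be the quantity from Lemma 6 for the last step of that run. It is independent of the decision to keep block $b$. The steps on the kept blocks also form a run. Hence
$$p\,\mathbb E\sum_b\tau_b=\mathbb E\sum_{b\text{ kept}}\tau_b\le Cr\log T+B\,\mathbb P(\mathcal E^c).$$
By Cauchy–Schwarz and $nB\le T$,
$$n\,\mathbb E\sum_b\sqrt{\tau_b}\le CT\sqrt{\frac{r\log T}{pB}}. \tag{4}$$

*Estimation.* Restrict all rows to $\mathcal D_b$, and write $\bar L(h)$ for the row of block risks. Then
$$\langle w_b,\tilde Y_h\rangle-\bar L_b(h)=\langle w_b,\tilde Y_h-Y_h\rangle+\langle w_b,Y_h-\bar L(h)\rangle+\langle w_b-e_b,\bar L(h)\rangle .$$
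On $\mathcal E$, the second term is at most $\sigma\sqrt{\tau_b}$ in absolute value. By Assumption 1 and Lemma 6, the third is at most $6\kappa\sigma\sqrt{\tau_b}$.

For the first term, condition on all examples and keep decisions. This fixes $w_b$ and $\mathcal E$, and leaves the sampled positions independent and uniform. By Hoeffding's lemma, the kept blocks contribute at most $C\sqrt{d\tau_b/j}$ to the expected maximum over $h$. If block $b$ is not kept, it contributes at most $\|w_b\|_2\le\sqrt{\tau_b}$. In that case $j=1$, so this is absorbed.

*Regret.* Let $\epsilon_b$ be the largest absolute estimation error over $h$. The base learner has regret at most $n+2n\sum_b\epsilon_b+4nV_T$, and $\mathcal E^c$ contributes at most $1$ in expectation. Since $pB=\min\{B,N\}$ and $N\ge d$, we have $\sigma^2/(pB)=\tilde O(1/n+d/T)$. By (4) and $pBj\ge N$, the expected regret is
$$\tilde O\Big(T\sqrt{rd/N}+\kappa\sqrt{rdT}+\kappa T\sqrt{r/n}+n(1+V_T)\Big).$$
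Take $n$ within a factor of two of $(\kappa^2rT^2/(1+V_T)^2)^{1/3}\ge1$. If this value exceeds $T$, the claimed bound is trivial.

Finally, consider the forecaster of Cesa-Bianchi et al. (2005) with $N_0$ experts and request probability $N/T$. On every fixed loss sequence in $[0,1]$, its expected regret is $O(T\sqrt{\log N_0/N})$. The base learners do not depend on its actions, so we may apply this bound conditionally on the examples and on their randomness. With $N_0=O(\log T)$, it is absorbed in the first term. ∎
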